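# Probed Gradient Methods: The Query Savings of Data Sampling and Block Sampling Multiply on Large Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch block-coordinate methods sample both data points and blocks of variables, in the hope of collecting both savings. We study $\ell_2$-regularized risk minimization with $l$ smooth convex black-box losses, $p$ variables in $s$ blocks, and regularization constant $\mu$. A query returns one block of the gradient of one loss. Existing accelerated finite-sum methods use $\tilde O(s(l+\sqrt{lM/\mu}))$ queries, where $M$ is the smoothness constant in all variables, whether or not they sample blocks. We give a method whose expected number of queries is

$$\tilde O\Big(s\big(l+\sqrt{lL/\mu}+\sqrt{dM/\mu}\,\big)\Big).$$

Here $L\ge\mu$ is the average block smoothness constant, which can be as small as $M/s$, and $d\le p\log(1+M/\mu)$ is an effective dimension. The two savings therefore multiply once $l\ge dM/L$. For $l\ge sp\log(1+sL/\mu)$ and small target error, the bound is optimal up to logarithms, provided that $L/\mu=O(l)$ or the blocks have at least about $(L/l\mu)^{3/2}$ coordinates. We also exhibit parameters for which logarithmically many passes suffice, while every method that reads whole loss gradients, and every method that reads a block of all losses at once, needs $\Omega(\sqrt s)$ passes. The results concern queries, not running time.

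**Keywords:** Stochastic approximation, coordinate descent, variance reduction, exponential weights, oracle complexity.

## 1. Introduction

Large training problems are usually made tractable by working with a few data points at a time, or with a few variables at a time. Chauhan et al. (2017) advocate doing both in every iteration. This makes iterations cheap. We ask whether it can also make the total number of derivative evaluations smaller than either approach allows alone.

The problem is

$$\min_{w\in\mathbb R^p} f(w),\qquad f(w)=\bar f(w)+\frac{\mu}{2}\|w\|^2,\qquad \bar f=\frac1l\sum_{i=1}^l f_i, \tag{1}$$

with minimizer $w^*$ and minimum $f^*$. Each $f_i$ is convex and differentiable. It may be the loss of one data point or of one fixed mini-batch. The variables are partitioned into $s$ blocks, and $\nabla_j$ denotes the gradient with respect to block $j$.

Write $D_\varphi(a,b)=\varphi(a)-\varphi(b)-\langle\nabla\varphi(b),a-b\rangle$. We assume known positive constants such that, for all $w$,

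$$D_{f_i}(w+u,w)\le \tfrac{L_{ij}}2\|u\|^2\ \text{ for } u \text{ supported on block } j,\qquad D_{f_i}(w+u,w)\le \tfrac{M_i}2\|u\|^2\ \text{ for all } u. \tag{2}$$

Put

$$L=\frac1{ls}\sum_{i,j}L_{ij},\qquad M=\frac1l\sum_iM_i,\qquad \kappa=\frac L\mu,\qquad\text{and assume}\quad 0<\mu\le L\le M\le sL. \tag{3}$$

The last two inequalities are no restriction, since one can always arrange $L_{ij}\le M_i\le\sum_jL_{ij}$ (Nesterov, 2012).

Finally, $d>0$ is a known number such that some matrix $H\succeq0$ satisfies

$$D_{\bar f}(w+u,w)\le\tfrac12u^THu\ \text{ for all } w,u,\qquad \log\det(I+H/\mu)\le d. \tag{4}$$

The matrix need not be known. Taking $H=MI$ shows that $d=p\log(1+M/\mu)$ is always admissible. When the spectrum of $H$ decays, $d$ can be much smaller than $p$.

For example, logistic regression with feature vectors $x_i$ admits $L_{ij}=\|[x_i]_j\|^2/4$, $M_i=\|x_i\|^2/4$ and $H=\frac1{4l}\sum_ix_ix_i^T$. The extreme case $M=sL$ is thus an ordinary one.

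### 1.1. Motivation

Suppose that $M=sL$, and call $ls$ block gradient evaluations a *pass*. Up to logarithms, accelerated gradient descent takes $\sqrt{s\kappa}$ passes. Sampling data points saves a factor $\sqrt l$ and gives $1+\sqrt{s\kappa/l}$ passes. Sampling blocks saves a factor $\sqrt s$ and gives $\sqrt\kappa$ passes. A method with both savings would take

$$1+\sqrt{\kappa/l}\quad\text{passes}. \tag{5}$$

The existing combined methods do not have this guarantee. The variance caused by sampling a data point adds up over the blocks, so it is governed by $M$ even when only one block is updated. We show that (5) is nevertheless attainable, up to logarithms, when $l\ge sd$.

### 1.2. Batch Block Query Framework

A *query* $(i,j,w)$ returns $\nabla_jf_i(w)$ and nothing else. A method may be randomized and adaptive, and its other computations are not counted. It has *accuracy* $\epsilon$ if, on every admissible problem, its output satisfies

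$$\mathbb E f(w)-f^*\le\epsilon\,(f(0)-f^*).$$

Its *cost* is its worst-case expected number of queries. The notation $\tilde O$ hides logarithms of $M/\mu$ and $1/\epsilon$.

Think of the vectors $\nabla_jf_i(w)$ as an $l\times s$ table.

- A *row method* always queries a whole row at a common point, at a cost of $s$ queries.
- A *column method* always queries a whole column at a common point, at a cost of $l$ queries.

SGD, SVRG and Katyusha are row methods. Block coordinate descent on $f$ is a column method. Full gradient methods belong to both classes.

### 1.3. Brief Literature Review

SVRG (Johnson and Zhang, 2013) costs $\tilde O(s(l+M/\mu))$. Acceleration reduces this to $\tilde O(s(l+\sqrt{lM/\mu}))$ (Lin et al., 2015; Frostig et al., 2015; Allen-Zhu, 2017). Woodworth and Srebro (2016) proved this rate optimal for whole loss gradients in high dimension. Accelerated coordinate descent exploits block constants (Nesterov, 2012; Allen-Zhu et al., 2016), but visits every data point in each step.

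The two kinds of sampling were combined by Zhao et al. (2014), Wang and Banerjee (2014), Konečný et al. (2017) and Chauhan et al. (2017). The closest general result is the accelerated method ADSG of Shen et al. (2017). Its condition number is $(M+L)/\mu$, so its total cost has the same order as that of Katyusha.

More is known when the losses have explicit linear structure. For least squares, Agarwal et al. (2020) use leverage scores to replace the number of data points by the dimension under the square root. The third term of our bound is analogous to theirs. For general convex losses, Theorem 3 below shows that row methods cannot make that replacement. Cutting-plane methods take $\tilde O(p)$ passes, and Dong et al. (2022) improve on this when each loss depends on few variables.

Our construction uses several known ideas:

- the snapshot correction of SVRG;
- the inverse probability weights of Horvitz and Thompson (1952);
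- continuous exponential weights with surrogate losses (Hazan et al., 2007; van der Hoeven et al., 2018);
- proximal point acceleration (Lin et al., 2015; Frostig et al., 2015).

The lower bounds adapt the randomly rotated chains with flat regions of Woodworth and Srebro (2016).

### 1.4. Contributions

- Under (1)–(4), we give a method of cost $\tilde O(s(l+\sqrt{l\kappa}+\sqrt{dM/\mu}))$, for any block sizes. For $\kappa\ge l\ge d$, this improves on the Katyusha and ADSG bounds by a factor $\min\{\sqrt{M/L},\sqrt{l/d}\}$, up to logarithms.
- We prove a lower bound for all randomized methods. It matches up to logarithms when $l\ge sp\log(1+s\kappa)$, the target error is small, and either $\kappa=O(l)$ or the blocks are large enough.
- For explicit parameter families, we prove that the method is polynomially cheaper than every row method and every column method. To our knowledge, this is the first such separation for general smooth convex losses.

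## 2. Probed Adjusted Gradient (PAG) Methods

The basic method is stated for

$$F(w)=\bar f(w)+\frac\lambda2\|w-b\|^2,\qquad \mu\le\lambda\le2L,\quad b\in\mathbb R^p, \tag{6}$$

with minimizer $x^*$. This covers (1) and its proximal subproblems.

Given a snapshot $y$ and a current point $x$, let $G_i=\nabla f_i(x)-\nabla f_i(y)$, with blocks $G_{ij}$. SVRG reads a whole row $G_i$ at every step. We usually read one block, and use its size to decide whether to read the rest. The parameter $\Delta>0$ represents the current error level.

**Algorithm 1: Probe**

**Inputs:** points $x,y$, a level $\Delta$, and $\theta\in(0,\frac12]$. Write
$$r_{ij}=\frac{L_{ij}}{lsL},\qquad c_{ij}=\frac{\theta\|G_{ij}\|^2}{lM_i\Delta}.$$

1. With probability $\theta$, draw $i$ with probability $M_i/(lM)$ and read the row $G_i$.
2. Otherwise, draw $(i,j)$ with probability $r_{ij}$ and query $G_{ij}$. Then read $G_i$ with probability $\min\{1,c_{ij}/r_{ij}\}$.
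3. If no row was read, return $\hat G=0$. If row $i$ was read, return $\hat G=G_i/(l\pi_i)$, where
$$\pi_i=\frac{\theta M_i}{lM}+(1-\theta)\sum_j\min\{r_{ij},c_{ij}\}. \tag{7}$$

The number $\pi_i$ is the probability of reading row $i$. It can be computed once that row is known.

Block smoothness limits how much of a row can sit in one block. As a result, the large values of $\hat G$ have a small second moment. The remaining values are bounded, but their variance is too large for the usual gradient step analysis.

To handle them, we maintain a probability density instead of a point, and add a hinge to each linear loss. Under a log-concave density, the hinge gains an amount of first order in the noise, whereas the noise costs an amount of second order. At the optimum, the expected hinge is at most a Bregman divergence, whatever the sampling probabilities are.

Let $C_0$ be the absolute constant in Appendix A.1, and set

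$$\beta=\frac1{18},\quad R=128C_0^2\sqrt{\lambda dM},\quad S=11sL+2R,\quad \theta=\frac RS,\quad N=\Big\lceil\frac{162S}{\lambda}\Big\rceil. \tag{8}$$

**Algorithm 2: PAG-I**

**Inputs:** problem (6), a starting point $y$, and a number of epochs $n$.

**Initialize:** $\Delta=\|\nabla F(y)\|^2/\lambda$. If $\Delta=0$, return $y$.

Repeat the following $n$ times, and then return $y$.

1. Query and store all $\nabla f_i(y)$. Set $h=\Delta/(\lambda d)$, $\eta=\beta/(Sh)$ and $\rho_1=\mathcal N(y,hI)$.
2. For $t=1,\dots,N$:
   - Let $x_t$ be the mean $\bar x_t$ of $\rho_t$, or any estimate of it with conditional mean squared error at most $\Delta/(2500M)$.
   - Obtain $\hat G_t$ from Algorithm 1 at $(x_t,y)$, and put $g_t=\nabla\bar f(y)+\lambda(x_t-b)$.
   - Set $\rho_{t+1}\propto\rho_te^{-\eta\psi_t}$, where $z_+=\max\{z,0\}$ and
$$\psi_t(w)=\langle g_t+\hat G_t,w-x_t\rangle+\beta\langle\hat G_t,w-x_t\rangle_+. \tag{9}$$
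3. Replace $y$ by a uniformly chosen member of $x_1,\dots,x_N$, and halve $\Delta$.

The second method accelerates the first.

**Algorithm 3: PAG-II**

**Inputs:** problem (1) and $\epsilon\in(0,1)$.

**Initialize:** $x=z=0$, $\gamma=\max\{\mu,L/l\}$, $\lambda=\mu+\gamma$ and $q=\sqrt{\mu/\lambda}$.

Repeat the following $K=\lceil\frac2q\log\frac{8M}{\mu\epsilon}\rceil$ times, and then return $x$.

1. Set $y=(x+qz)/(1+q)$.
2. Replace $x$ by the output of PAG-I on (6) with $b=\gamma y/\lambda$, started at $y$ and run for $n=\lceil2\log_2(18M/\mu)\rceil$ epochs.
3. Replace $z$ by $(1-q)z+qy-(y-x)/q$.

**Complexity Analysis.** A snapshot costs $ls$ queries, a probe costs one, and reading a row costs at most $s$ more. Estimating $\bar x_t$ needs no queries, because $\rho_t$ is explicit. Its covariance is at most $hI$, so the average of $\lceil2500pM/(\lambda d)\rceil$ independent samples is accurate enough. Such sampling takes far more arithmetic than an SVRG step, and we claim no improvement in running time.

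## 3. Analysis

**Theorem 1.** *Assume (2)–(4) for convex differentiable losses, and run PAG-I on (6) from a point $y_0$. Its output $y_n$ satisfies*

$$\max\Big\{\mathbb E F(y_n)-F(x^*),\ \lambda\,\mathbb E\|y_n-x^*\|^2\Big\}\le2^{-n}\,\frac{\|\nabla F(y_0)\|^2}{\lambda}.$$

*The expected number of queries per epoch is $O\big(s(l+L/\lambda+\sqrt{dM/\lambda})\big)$. In particular, for $\epsilon\in(0,1)$, PAG-I solves (1) with accuracy $\epsilon$ at cost*

$$O\Big(s\big(l+\kappa+\sqrt{dM/\mu}\,\big)\log\frac{2M}{\mu\epsilon}\Big).$$

**Theorem 2.** *Under the same assumptions, PAG-II solves (1) with accuracy $\epsilon\in(0,1)$ at cost*

$$O\Big(s\big(l+\sqrt{l\kappa}+\sqrt{dM/\mu}\,\big)\log\frac{2M}{\mu}\,\log\frac{2M}{\mu\epsilon}\Big). \tag{10}$$

*If $l\ge dM/L$, this is $\tilde O(1+\sqrt{\kappa/l})$ passes.*

The implied constants are absolute. Both theorems are proved in Appendix A.

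## 4. Lower Bounds and Comparison

Consider the class of all problems (1) with convex losses and $L_{ij}=L\ge\mu$. The values $M_i=sL$ and $d=p\log(1+s\kappa)$ are admissible throughout this class.

**Theorem 3.** *On this class, every method of accuracy $\epsilon\le1/2$ has cost at least $ls/2$.*

*Further, let $T\ge1$ be an integer with $l\ge4T$, and put*

$$k=\lceil256T^3\log(80lsT^2)\rceil.$$

*A method of accuracy $\epsilon\le1/(64T)$ has cost at least $lsT/400$ in each of the following cases.*

| Case | Method | Blocks | Condition |
|---|---|---|---|
| (a) | arbitrary | at least $k$ coordinates each | $\kappa\ge64lT^2$ |
| (b) | row | at least $k$ coordinates each | $s\kappa\ge64lT^2$ |
| (c) | row | single coordinates | $\lfloor p/k\rfloor\kappa\ge64lT^2$ |
| (d) | column | at least $k$ coordinates each | $\kappa\ge128T^3$ |

The proof is in Appendix B. Together with Section 3, it has three consequences.

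**(i) Optimality.** Let $l\ge sp\log(1+s\kappa)$ and $\epsilon\le1/(64\sqrt{1+\kappa/l})$. Suppose that either $\kappa<64l$, or all blocks have at least $k$ coordinates for $T=\lfloor\sqrt{\kappa/l}/8\rfloor$. Then the optimal cost is

$$s\big(l+\sqrt{l\kappa}\big),$$

up to constants and the two logarithms in (10). The first case follows from the bound $ls/2$. The second follows from (a), where $l\ge k\ge4T$ holds automatically. For any fixed $s$ and $\kappa/l$, all these conditions can be met by taking $l$ large.

**(ii) Separation from both classical approaches.** For large $T$, take $s=64T^2$, $l=\kappa=T^8$, blocks of size $k$, and $\epsilon=1/(64T)$. Then $sd=O(T^7\log^2T)$ is at most $l$, so PAG-I takes $O(\log s)$ passes. By (b) and (d), every row method and every column method needs $\Omega(\sqrt s)$ passes.

**(iii) Single coordinates.** For large $p$, take $s=p$, $l=\kappa=p^3$ and $\epsilon=1/p$. PAG-I takes $O(\log p)$ passes. By (c), every row method needs $\Omega((p/\log p)^{1/5})$ passes. A condition number $\kappa$ of order $l$ corresponds to bounded features with the regularization $1/l$ used by Chauhan et al. (2017).

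## 5. Conclusion and Future Scope

For smooth convex losses with $\ell_2$ regularization and $l\ge dM/L$, the query savings of data sampling and block sampling multiply, up to logarithms. The method obtains this by using a sampled block to decide which data points deserve a full gradient.

Three questions remain open here. We have not shown that the term $s\sqrt{dM/\mu}$, or the sample threshold that it produces, is optimal. Our lower bound for arbitrary methods does not match when blocks are single coordinates and $\kappa\gg l$. Finally, it would be useful to obtain the same query bound with an update as cheap as a gradient step.

## Appendix A. Proofs of the Upper Bounds

### A.1. Preliminaries

We use two standard facts about log-concave distributions.

**Fact 1** (Brascamp and Lieb, 1976). If $\rho(w)\propto\exp(-\|w-y\|^2/(2h)-\psi(w))$ with $\psi$ convex, then $\operatorname{Cov}(\rho)\preceq hI$.

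The Hessian of the log-Laplace transform of $\rho$ is the covariance of a density of the same form. Hence, with $\bar x$ the mean of $\rho$,

$$\log\mathbb E_\rho e^{\langle u,w-\bar x\rangle}\le h\|u\|^2/2. \tag{11}$$

**Fact 2** (Borell, 1974). There is an absolute constant $C_0\ge1$ such that every nonzero affine function $X$ of a random vector with log-concave density satisfies $\mathbb E\exp\big(|X|/(C_0\mathbb E|X|)\big)\le2$.

Progress is measured by

$$U(x)=\langle\nabla F(x),x-x^*\rangle=\frac1l\sum_iU_i(x)+\lambda\|x-x^*\|^2,$$

where $U_i(x)=D_{f_i}(x,x^*)+D_{f_i}(x^*,x)\ge0$. Thus

$$U(x)\ge\max\big\{F(x)-F(x^*),\ \lambda\|x-x^*\|^2,\ D_{\bar f}(x^*,x)\big\}. \tag{12}$$

A gradient step of length $1/L_{ij}$ in block $j$, applied to the nonnegative function $D_{f_i}(\cdot,x^*)$, shows that

$$\|\nabla_jf_i(x)-\nabla_jf_i(x^*)\|^2\le2L_{ij}D_{f_i}(x,x^*).$$

Exchanging the two points and averaging bounds the left side by $L_{ij}U_i(x)$. The same argument applies to full gradients, with $M_i$ for $f_i$ and with $M$ for $\bar f$.

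Put $W_i=U_i(x)+U_i(y)$ and $W=U(x)+U(y)$. It follows that

$$\|G_{ij}\|^2\le2L_{ij}W_i,\qquad \|G_i\|^2\le2M_iW_i,\qquad \frac1l\sum_iW_i\le W. \tag{13}$$

The vector $g=\nabla\bar f(y)+\lambda(x-b)$ equals $\nabla\bar f(y)-\nabla\bar f(x^*)+\lambda(x-x^*)$. Since $\lambda\le2M$,

$$\|g\|\le\sqrt{MU(y)}+\sqrt{\lambda U(x)}\le\sqrt{3MW}. \tag{14}$$

### A.2. The Probe

**Lemma 4.** *Fix $x,y$, and let $B=\sqrt{M\Delta}/\theta$. Algorithm 1 has the following properties.*

1. *It reads a row with probability at most $\theta(1+2W/\Delta)$.*
2. *$g+\mathbb E\hat G=\nabla F(x)$ and $\mathbb E\|\hat G\|\le\sqrt{2MW}$.*
3. *$\mathbb E\langle\hat G,z-x\rangle_+\le D_{\bar f}(z,y)$ for every $z$.*
4. *$\mathbb E\big[\|\hat G\|^2\,\mathbf 1\{\|\hat G\|>B\}\big]\le8sLW$.*

*Proof.* By (7) and (13),

$$\sum_i\pi_i\le\theta+\sum_{i,j}c_{ij}\le\theta(1+2W/\Delta),$$

which is part 1.

For every positively homogeneous function $\Phi$, we have $\mathbb E\Phi(\hat G)=\frac1l\sum_i\Phi(G_i)$. Part 2 follows from this identity, (13) and the Cauchy–Schwarz inequality.

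The function $D_{f_i}(\cdot,y)$ is convex and nonnegative, and its gradient at $x$ is $G_i$. Hence $\langle G_i,z-x\rangle_+\le D_{f_i}(z,y)$, and the same identity gives part 3.

For part 4, fix $i$ and let $J=\{j:c_{ij}>r_{ij}\}$. Suppose first that the blocks outside $J$ carry at least half of $\|G_i\|^2$. Since $1-\theta\ge\frac12$,

$$l\pi_i\ge\theta\Big(\frac{M_i}{M}+\frac{\|G_i\|^2}{4M_i\Delta}\Big)\ge\frac{\theta\|G_i\|}{\sqrt{M\Delta}}.$$

Reading this row gives $\|\hat G\|\le B$, so it contributes nothing to part 4.

Otherwise, (13) gives

$$\|G_i\|^2\le2\sum_{j\in J}\|G_{ij}\|^2\le4lsLW_i\sum_{j\in J}r_{ij}\le8lsLW_i\pi_i.$$

The contribution of the row is then at most $\|G_i\|^2/(l^2\pi_i)\le8sLW_i/l$. Summing over $i$ proves part 4. ∎

### A.3. The Hinge

The next lemma shows that values of $\hat G$ of norm at most $B$ incur no variance penalty.

**Lemma 5.** *Let $\rho$ be as in Fact 1, with mean $\bar x$, and use the parameters of PAG-I. For fixed vectors $g,G$, let*

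$$\bar\psi(w)=\langle g+G,w-\bar x\rangle+\beta\langle G,w-\bar x\rangle_+.$$

*Then*

$$\log\mathbb E_\rho e^{-\eta\bar\psi}\le\eta^2h\big(\|g\|^2+\|G\|^2\,\mathbf 1\{\|G\|>B\}\big).$$

*Proof.* Put $X=2\eta\langle G,w-\bar x\rangle$ and $Y=X+\beta X_+$. By the Cauchy–Schwarz inequality and (11),

$$\log\mathbb E_\rho e^{-\eta\bar\psi}\le\eta^2h\|g\|^2+\tfrac12\log\mathbb E_\rho e^{-Y}.$$

Since $Y\ge X$, the last term is always at most $\eta^2h\|G\|^2$. It remains to prove that $\mathbb E_\rho e^{-Y}\le1$ when $0<\|G\|\le B$.

In this case, Fact 1 and (8) give

$$\tau:=\mathbb E_\rho|X|\le2\eta\sqrt h\,B=\frac{2\beta\sqrt{\lambda dM}}{R}=\frac{\beta}{64C_0^2}.$$

Because $X$ is centered, $\mathbb E_\rho Y=\beta\tau/2$. Also $|Y|\le2|X|$, so Taylor's theorem gives

$$e^{-Y}\le1-Y+2X^2e^{2|X|}.$$

Let $u=|X|/(2C_0\tau)$. Then $X^2\le8C_0^2\tau^2e^u$ and $2|X|\le u$. Fact 2 says that $\mathbb E_\rho e^{2u}\le2$. Therefore

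$$\mathbb E_\rho e^{-Y}\le1-\frac{\beta\tau}2+32C_0^2\tau^2\le1.\qquad∎$$

### A.4. Proof of Theorem 1

Condition on the start of an epoch, so that $y$ and $\Delta$ are fixed. Write

$$U_0=U(y),\qquad W^t=U(x_t)+U_0,\qquad \bar U=\frac1N\sum_{t=1}^N\mathbb EU(x_t).$$

These expectations are finite. Indeed, (7) gives $\|\hat G_t\|\le M\|x_t-y\|/\theta$, and integration by parts gives $\|\bar x_t-y\|\le h\eta\sum_{r<t}\operatorname{Lip}(\psi_r)$. By induction, every $x_t$ has a finite second moment.

**Comparison distribution.** Let $A=I+H/\lambda$ and $Q=\mathcal N(x^*,hA^{-1})$. Since $\lambda\ge\mu$ and $a/(1+a)\le\log(1+a)$ for $a\ge0$,

$$\operatorname{tr}(HA^{-1})\le\lambda\log\det A\le\lambda d.$$

The formula for the relative entropy of Gaussians, together with $\operatorname{tr}A^{-1}\le p$ and (12), gives

$$\mathrm{KL}(Q\|\rho_1)\le\frac{\|y-x^*\|^2}{2h}+\frac d2\le\frac{U_0+\Delta}{2\lambda h}. \tag{15}$$

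By (4) and (12),

$$\mathbb E_{z\sim Q}D_{\bar f}(z,y)\le D_{\bar f}(x^*,y)+\frac h2\operatorname{tr}(HA^{-1})\le U_0+\Delta. \tag{16}$$

Let $Z_t=\mathbb E_{\rho_t}e^{-\eta\psi_t}$. The density updates telescope:

$$0\le\mathrm{KL}(Q\|\rho_{N+1})=\mathrm{KL}(Q\|\rho_1)+\sum_{t=1}^N\big(\eta\,\mathbb E_Q\psi_t+\log Z_t\big). \tag{17}$$

**The losses.** The mean of $Q$ is $x^*$. Parts 2 and 3 of Lemma 4, with (16), therefore give

$$\mathbb E\,\mathbb E_Q\psi_t\le-\mathbb EU(x_t)+\beta(U_0+\Delta). \tag{18}$$

**The normalizers.** Every $\psi_t$ is convex, so Fact 1 applies to every $\rho_t$. Replacing $w-x_t$ by $w-\bar x_t$ in (9) changes $\psi_t$ by at most $(\|g_t\|+2\|\hat G_t\|)\|x_t-\bar x_t\|$.

Apply Lemma 5, then (14) and parts 2 and 4 of Lemma 4. This yields

$$\frac1\eta\mathbb E\log Z_t\le\eta h(3M+8sL)\,\mathbb EW^t+5\,\mathbb E\big[\sqrt{MW^t}\,\|x_t-\bar x_t\|\big].$$

The first term is at most $\beta\,\mathbb EW^t$, because $\eta h=\beta/S$ and $M\le sL$. The second is at most

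$$\beta\,\mathbb EW^t+\frac{25M}{4\beta}\cdot\frac{\Delta}{2500M}\le\beta\,\mathbb EW^t+\beta\Delta.$$

Hence

$$\frac1\eta\mathbb E\log Z_t\le2\beta\,\mathbb EW^t+\beta\Delta. \tag{19}$$

**Contraction.** Since $N\ge S/(2\beta^2\lambda)$, inequality (15) gives $\mathrm{KL}(Q\|\rho_1)/(\eta N)\le\beta(U_0+\Delta)$. Take expectations in (17), divide by $\eta N$, and insert (18) and (19):

$$\bar U\le\beta\,(2\bar U+4U_0+3\Delta).$$

With $\beta=1/18$, this implies

$$\bar U\le\frac{U_0+\Delta}{4}. \tag{20}$$

The left side is the conditional expectation of $U$ at the next snapshot. Let $\Delta_0=\|\nabla F(y_0)\|^2/\lambda$. Strong convexity gives $U(y_0)\le\Delta_0$. Since $\Delta$ is halved after each epoch, induction gives $\mathbb EU(y_n)\le2^{-n}\Delta_0$. The error bounds now follow from (12).

**Queries.** Unconditionally, each epoch has $\mathbb EU_0\le\Delta$ and $\mathbb E\bar U\le\Delta/2$. By part 1 of Lemma 4, it reads at most $4N\theta$ rows in expectation. Its expected number of queries is at most

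$$ls+N+4sN\theta=O\big(s(l+L/\lambda+\sqrt{dM/\lambda})\big).$$

For the last assertion, take $\lambda=\mu$ and $b=y_0=0$. Since $f$ is $2M$-smooth, $\Delta_0\le(4M/\mu)(f(0)-f^*)$. Thus $\lceil\log_2(4M/(\mu\epsilon))\rceil$ epochs suffice. ∎

### A.5. Proof of Theorem 2

This is the usual accelerated proximal point argument, included for completeness. The Moreau envelope

$$e(y)=\min_w\Big\{f(w)+\frac\gamma2\|w-y\|^2\Big\}$$

is $\gamma$-smooth and $\sigma$-strongly convex, where $\sigma=\mu\gamma/\lambda=q^2\gamma\ge\mu/2$. It has minimizer $w^*$ and minimum $f^*$. The subproblem in step 2 has exact solution $x^\circ=y-\nabla e(y)/\gamma$. Define

$$V=e(x)-f^*+\frac\sigma2\|z-w^*\|^2.$$

**An exact step.** Put $v=\nabla e(y)$ and $z^\circ=(1-q)z+qy-qv/\sigma$. Expand the square, and use convexity of the squared norm and $q(z-y)=y-x$:

$$\begin{aligned}\frac\sigma2\|z^\circ-w^*\|^2\le{}&\frac{(1-q)\sigma}2\|z-w^*\|^2+\frac{\|v\|^2}{2\gamma}+(1-q)\langle v,x-y\rangle\\&+q\Big(\langle v,w^*-y\rangle+\frac\sigma2\|y-w^*\|^2\Big).\end{aligned}$$

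The last two terms sum to at most $(1-q)e(x)+qf^*-e(y)$. Also $e(x^\circ)\le e(y)-\|v\|^2/(2\gamma)$. Hence the potential at $(x^\circ,z^\circ)$ is at most $(1-q)V$.

**The actual step.** It produces $(x^\circ+\xi,\ z^\circ+\xi/q)$ for an error vector $\xi$. The function $\sqrt{e-f^*}$ is $\sqrt{\gamma/2}$-Lipschitz, because $\|\nabla e\|^2\le2\gamma(e-f^*)$. The new potential therefore satisfies

$$\sqrt{V^+}\le\sqrt{(1-q)V}+\sqrt\gamma\,\|\xi\|.$$

The subproblem is $3M$-smooth. Conditionally on the past, Theorem 1 and the choice of $n$ give

$$\mathbb E\|\xi\|^2\le2^{-n}\frac{9M^2}{\lambda^2}\|y-x^\circ\|^2\le\frac{q^4}{36}\|y-x^\circ\|^2.$$

Since $y$ is a convex combination of $x$ and $z$,

$$\|y-x^\circ\|^2=\|v\|^2/\gamma^2\le\|y-w^*\|^2\le2V/\sigma.$$

Thus $\gamma\,\mathbb E\|\xi\|^2\le q^2V/16$. Minkowski's inequality gives

$$\mathbb EV^+\le(1-q/4)^2V\le\exp(-q/2)\,V.$$

Initially $V\le2(f(0)-f^*)$, and always $f(x)-f^*\le M\|x-w^*\|^2\le4MV/\mu$. The choice of $K$ therefore gives accuracy $\epsilon$.

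**Queries.** Since $L/\lambda\le l$, each of the $Kn$ epochs costs $O(s(l+\sqrt{dM/\lambda}))$. Finally,

$$\frac1q\big(l+\sqrt{dM/\lambda}\big)\le\sqrt2\,\big(l+\sqrt{l\kappa}\big)+\sqrt{dM/\mu},$$

which proves (10). ∎

## Appendix B. Proof of Theorem 3

### B.1. Half a Pass

Let $f_i(w)=\sum_j\xi_{ij}w_{j,1}$, where $w_{j,1}$ is the first coordinate of block $j$ and the $\xi_{ij}$ are independent uniform signs. Then $w^*_{j,1}=-\sum_i\xi_{ij}/(l\mu)$.

A query reveals one sign. Given the transcript, the unqueried signs remain independent and uniform. If the method makes $\nu$ queries on average, then

$$\mathbb E[f(w)-f^*]\ge\frac{ls-\nu}{2\mu l^2},\qquad \mathbb E[f(0)-f^*]=\frac{ls}{2\mu l^2}.$$

Accuracy $\epsilon$ therefore requires $\nu\ge(1-\epsilon)ls$.

### B.2. A Hidden Chain

Let $a_1,\dots,a_T$ be a uniformly random orthonormal system in $\mathbb R^k$. Put $\delta=1/(4T)$, $z_0(x)=1$ and $z_t(x)=\langle a_t,x\rangle$. Let $K_0$ be the centered ball of radius $\sqrt T$, and let $\Pi$ be the projection onto it. Define

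$$K_t=K_0\cap\{z_{t-1}-z_t\le\delta\}\quad(1\le t\le T),\qquad \chi_t=\tfrac12\operatorname{dist}(\cdot,K_t)^2\quad(0\le t\le T).$$

Each $\chi_t$ is convex and 1-smooth. We call $\chi_1,\dots,\chi_T$ the *links*. They have three properties.

**(P1)** If $\Pi x\in K_t$, then $\nabla\chi_t(x)=\nabla\chi_0(x)$, because the projections onto $K_t$ and $K_0$ agree.

**(P2)** The point $\sum_ta_t$ has squared norm $T$ and belongs to every $K_t$. Also $\chi_t(0)=0$ for $t\ne1$, and $\chi_1(0)\le\frac12$.

**(P3)** If $z_T(\Pi x)\le\delta/2$, then $\sum_{t=1}^T\chi_t(x)\ge1/(16T)$.

To prove (P3), let $u_t=z_{t-1}(\Pi x)-z_t(\Pi x)-\delta$. Then $\sum_tu_t\ge\frac12$ and

$$\operatorname{dist}(x,K_t)\ge\operatorname{dist}(\Pi x,K_t)\ge(u_t)_+/\sqrt2.$$

The Cauchy–Schwarz inequality gives the claim.

### B.3. The Instances

We use $m$ independent chains. Chain $j$ acts on $P_jw$, where the rows of $P_1,\dots,P_m$ together are orthonormal.

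- In cases (a) and (d), $m=s$, and $P_j$ selects the first $k$ coordinates of block $j$.
- In case (b), $m=1$, and $P_1$ is $s^{-1/2}$ times the sum of those $s$ selections.
- In case (c), $m=1$. Take $\lfloor p/k\rfloor$ disjoint groups of $k$ coordinates, and let $P_1$ be $\lfloor p/k\rfloor^{-1/2}$ times the sum of their selections.

Within each chain, every link is held by $n_0$ losses, and no loss holds two links. In cases (a)–(c), $n_0=1$, and the holders form a uniformly random sequence of distinct indices, independently for each chain. In case (d), $n_0=\lfloor l/T\rfloor\ge l/(2T)$, and the holders are fixed.

Let $t(i,j)$ be the link of chain $j$ held by loss $i$, or $0$ if there is none. Set

$$f_i(w)=\Lambda\sum_{j=1}^m\chi^{(j)}_{t(i,j)}(P_jw),\qquad \Lambda=\frac{64\mu T^2l}{n_0}.$$

In cases (a)–(d), the block smoothness constant is at most $\Lambda$, $\Lambda/s$, $\Lambda/\lfloor p/k\rfloor$ and $\Lambda$, respectively. The stated conditions make each of these at most $L$.

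Every link has total weight $64\mu T^2$ in $f$. By (P2),

$$0\le f^*\le m\mu T/2,\qquad f(0)\le32m\mu T^2.$$

If the hypothesis of (P3) holds at $P_jw$ for at least half of the chains, then $f(w)\ge2m\mu T$. In that event,

$$\frac{f(w)-f^*}{f(0)-f^*}\ge\frac{3}{64T}. \tag{21}$$

### B.4. Discovering the Links

Suppose that a method has cost below $lsT/400$. Stop it, with output $0$, if it is about to exceed $lsT/100$ queries. By Markov's inequality, this happens with probability at most $1/4$.

A *call* means one query in case (a), one row in cases (b) and (c), and one column in case (d). Each call concerns one chain at one point. The stopped method makes at most $lmT/100$ calls in cases (a)–(c), and at most $mT/100$ calls in case (d).

**An ideal oracle.** Give each chain a counter $t$, initially zero. If $t<T$ and a call to the chain involves a holder of link $t+1$, increase the counter by one. Then answer the call with every link beyond the counter replaced by $\chi_0$.

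Under this oracle, condition on the history, the holders, and the vectors up to each counter. Every remaining $a_r$ is uniform on the unit sphere of a subspace of dimension at least $k/2$.

For $a$ uniform on the unit sphere of $\mathbb R^n$ and a fixed unit vector $u$, we have $\Pr(|\langle a,u\rangle|>\alpha)\le2e^{-n\alpha^2/2}$ (Ball, 1997). Hence, at the next query point $w$,

$$\Pr\big(|\langle a_r,\Pi P_jw\rangle|>\delta/2\big)\le2e^{-k/(256T^3)}\qquad(r>t).$$

Apply this to the relevant chain before every call, and to every chain at the output. There are at most $2lsT^2$ such events. By the choice of $k$, none occurs with probability at least $0.95$.

When none occurs, (P1) applies at each call to all links $r\ge t+2$. Link $t+1$ is answered truthfully whenever it is involved. The ideal and real runs therefore coincide. Moreover, the output satisfies the hypothesis of (P3) in every chain whose counter is below $T$.

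**Counting increments in the ideal run.** In case (d), there are at most $mT/100$ increments.

In cases (a)–(c), condition on the history of calls and counters and on the holders already found. The holder of the next link is uniform among the losses that hold no earlier link of the chain and have not been tried on it since its counter last moved.

Say that a call is *early* if fewer than $l/2$ calls have been made to its chain since the counter last moved. An early call increases the counter with conditional probability at most

$$\frac1{l-T-l/2}\le\frac4l.$$

Every other increment uses at least $l/2$ calls of its own. The expected total number of increments is therefore at most $(6/l)(lmT/100)=0.06\,mT$. With probability at least $0.88$, there are fewer than $mT/2$ increments, so at least half of the counters stay below $T$.

Combining the three failure probabilities, the original method's output satisfies (21) with probability at least $1-0.25-0.05-0.12>\frac12$. Its expected relative error, averaged over the instances, exceeds $1/(64T)$. This contradicts the assumed accuracy. ∎
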